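# THE PARAMETER SETS FOR STRONG CONVERGENCE OF THE PROXIMAL POINT ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $D$ be a nonempty closed convex subset of a real Banach space $X$. A mapping $T:D\to D$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in D$. Three standard procedures for finding a fixed point of $T$ can be indexed by one parameter $v>0$. For $v\ne1$ one iterates the mapping

$$P_v=vI+(1-v)T\quad(v<1),\qquad P_v=\big(I+(v-1)(I-T)\big)^{-1}\quad(v>1),$$

and for $v=1$ one follows the flow of $x'=Tx-x$. The case $v<1$ is the Krasnoselskii–Mann iteration, which Le Dung Muu and Do Ba Khang [7] study as the proximal point algorithm of a general normed space. The case $v>1$ is the resolvent form of the algorithm (R. T. Rockafellar [11]). We denote by $\Lambda(T)$ the set of those $v$ for which the procedure converges strongly to a fixed point from every starting point.

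Strong convergence can fail even in Hilbert space (A. Genel and J. Lindenstrauss [3], O. Güler [4]). Using asymptotic regularity, for which see also S. Ishikawa [5], Muu and Khang proved strong convergence for $v<1$ when $T$ has a fixed point and $(I-P_v)^{-1}$ is upper semicontinuous at $0$. Since $I-P_v=(1-v)(I-T)$, this hypothesis does not depend on $v$. Can it be weakened to a necessary and sufficient condition which is still independent of $v$? If not, what can be said about $\Lambda(T)$? The classical theorems which transfer convergence from one procedure to another (G. B. Passty [9]; see J. Peypouquet and S. Sorin [10]) concern steps tending to zero and do not answer these questions.

We determine exactly which sets occur as $\Lambda(T)$ in separable Banach spaces: they are the $G_\delta$ subsets of $(0,\infty)$. All of them occur in a single space, namely $\ell_2$ with an equivalent strictly convex norm. In our examples $T$ has a unique fixed point, and for $v\notin\Lambda(T)$ strong convergence fails from every other starting point. For instance, the iterates of $\lambda I+(1-\lambda)T$ may converge strongly precisely for irrational $\lambda$, or only for $\lambda=1/2$. Hence no condition independent of the parameter can turn the theorem of Muu and Khang into an equivalence. For the Hilbert norm itself, a short energy estimate shows that $\Lambda(T)$ is either empty or $(0,\infty)$.

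The construction uses the fact that each procedure passes information between coordinates with a random delay of mean $1$ and variance $v$. The probabilistic reading of averaged iterations is familiar from J.-B. Baillon and R. E. Bruck [1] and from R. Cominetti, J. A. Soto and J. Vaisman [2]. We measure the variance by networks of maxima and minima. The measurement is sharpened by a device of J. von Neumann [8] and R. I. Jewett [6], which builds threshold functions from products and the operation $a\mapsto1-a$.

Section 1 develops these networks. Section 2 assembles them into a nonexpansive mapping and proves the results on $\Lambda(T)$.

## 1. TRANSMISSION OF PULSES BY NONEXPANSIVE MAPPINGS

Throughout, $h=1-v$. The *trajectory* $x(t)$, $t\ge0$, from a point $x^0$ is the solution of $x'=Tx-x$ if $v=1$. Otherwise, on the *step* $n|h|\le t<(n+1)|h|$, it equals $P_v^nx^0$ if $v<1$ and $P_v^{n+1}x^0$ if $v>1$. For fixed $t$ it is a nonexpansive function of $x^0$. Its interpolant $y(t)=x^0+\int_0^t(Tx-x)$ satisfies

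$$y'=Tx-x,\qquad y-x=\theta(t)\,y',\qquad|\theta(t)|\le|h|, \tag{1}$$

where $\theta$ has mean value $h/2$ over each step.

Let $\tau$ be a random variable with the following law:

- $\mathbb P(\tau=nh)=hv^{n-1}$ for $n\ge1$, if $v<1$;
- exponential with mean $1$, if $v=1$;
- $\mathbb P(\tau=n|h|)=|h|v^{-n-1}$ for $n\ge0$, if $v>1$.

It has mean $1$ and variance $v$, and its third moment is bounded for $v$ in compact sets. Put $p(t)=\mathbb P(\tau>t)$. Variation of constants and a direct computation give, in all three cases,

$$x(t)=p(t)x^0+\mathbb E\big[1_{\tau\le t}\,Tx(t-\tau)\big],\qquad \mathbb E\big[1_{\tau\le t}\,p(t-\tau)\big]\ge\frac{t-1}{v}\,p(t). \tag{2}$$

We first describe the limiting form of our networks. A *letter* is one of the operations

$$\vee_Eg(t)=\max_{e\in E}g(t-e),\qquad\wedge_Eg(t)=\min_{e\in E}g(t-e),\qquad G_\sigma g(t)=\mathbb E\,g(t-\sigma\sqrt v\,Z)$$

on functions $g:\mathbb R\to\mathbb R$. Here $E\subset\mathbb R$ is finite and nonempty, $\sigma>0$, and $Z$ is standard normal. A *word* $\Phi$ is a nonempty finite sequence of letters, and $\Phi_v$ is their composition at the parameter $v$.

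For $r>0$, $\alpha\ge0$ and $0\le g\in L^1(\mathbb R)$, let $\operatorname{pk}_r(g;\alpha)$ be the limit at $+\infty$ of the solution of

$$z'=r(g-z)^+,\qquad z(-\infty)=\alpha. \tag{3}$$

The functional $\operatorname{pk}_rg=\operatorname{pk}_r(g;0)$ is positively homogeneous and translation invariant, and $\operatorname{pk}_{r/s}g(\cdot/s)=\operatorname{pk}_rg$. The right side of (3) is nonincreasing in $z$. Hence, for every interval $V$ of length $l$,

$$|\operatorname{pk}_rg-\operatorname{pk}_r\tilde g|\le r\|g-\tilde g\|_1,\qquad(1-e^{-rl})\inf_Vg\le\operatorname{pk}_rg\le\sup g. \tag{4}$$

Fix $f(t)=e^{-t}1_{t\ge0}$. A *test* is a pair $(\Phi,R)$ with $R\ge1$. Its *gain* is the function $\gamma(v)=\operatorname{pk}_R\Phi_vf$, which takes values in $[0,1]$.

**LEMMA 1.** *Let $F,K\subset(0,\infty)$ be disjoint nonempty finite unions of compact intervals, and let $\varepsilon>0$. There is a test with $\gamma\ge1-\varepsilon$ on $F$ and $\gamma\le\varepsilon$ on $K$.*

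*Proof.* Fix a compact interval $J\subset(0,\infty)$ containing $F\cup K$. All estimates below are uniform in $v\in J$.

Words preserve constants and moduli of continuity, and are nonexpansive in the supremum norm. For each word $\Phi$ and each $\varepsilon>0$ there is $\rho$ such that

$$|\Phi_vg(t)-\Phi_v\tilde g(t)|\le\varepsilon+\sup_{[t-\rho,\,t+\rho]}|g-\tilde g| \tag{5}$$

for continuous $g,\tilde g$ with values in $[0,1]$. Indeed, this is clear for letters and passes to compositions.

Call a family $\mathcal F$ of functions $\mathbb R\to[0,1]$ *regular* if its members have a common modulus of continuity and tend to $0$ at infinity uniformly. By (5), the family $\{\Phi_vg:g\in\mathcal F,\ v\in J\}$ is then regular too. Let $\mathcal A$ consist of the functions $a:J\to[0,1]$ such that, for every regular $\mathcal F$ and every $\varepsilon>0$, some word satisfies

$$|\sup\Phi_vg-a(v)\sup g|\le\varepsilon\qquad(g\in\mathcal F,\ v\in J). \tag{6}$$

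Concatenating words shows that $\mathcal A$ is closed under products. We establish two further properties. Given $\mathcal F$ and $\varepsilon$, choose $r,\delta>0$ so that each $g\in\mathcal F$ is at most $\varepsilon$ outside $[-r,r]$ and varies by at most $\varepsilon$ on intervals of length $\delta$. Write $m=\sup g$.

(a) *The function $a_0(v)=\mathbb P(\sqrt v\,|Z|\le1)$ belongs to $\mathcal A$.*

Take $E=\delta\mathbb Z\cap[-L,L]$. Then $\vee_Eg\le m$ everywhere, $\vee_Eg\ge m-\varepsilon$ for $|t|\le L-r-\delta$, and $\vee_Eg\le\varepsilon$ for $|t|>L+r$. Among intervals of a given length, the centered one has the largest Gaussian measure. Therefore

$$(m-\varepsilon)\,\mathbb P(L\sqrt v|Z|\le L-r-\delta)\le\sup G_L\vee_Eg\le\varepsilon+m\,\mathbb P(L\sqrt v|Z|\le L+r).$$

Both probabilities tend to $a_0(v)$ as $L\to\infty$, which proves (a).

(b) *If $a\in\mathcal A$, then $1-a\in\mathcal A$.*

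We turn the pulse $g$ into a hole in a plateau. Put

$$E_\infty=\{e\in\delta\mathbb Z:|e|>r\},\qquad\psi(t)=\sup_{e\in E_\infty}g(t-e),\qquad\hat g=(m-\varepsilon-\psi)^+.$$

We have $\psi\le m$, $\psi(0)\le\varepsilon$, and $\psi\ge m-\varepsilon$ for $|t|>2r+\delta$. So the functions $\hat g$ form a regular family, $|\sup\hat g-m|\le2\varepsilon$, and $|\psi-(m-\hat g)|\le\varepsilon$.

Choose $\Phi$ satisfying (6) for this family, and obtain $\Phi^*$ by interchanging $\vee$ and $\wedge$. Then $\Phi_v^*(m-\hat g)=m-\Phi_v\hat g$. Consequently $\Phi^*_v\psi\ge(1-a(v))m-4\varepsilon$ everywhere. By regularity there is $r'$, independent of $g$ and $v$, such that $\Phi^*_v\psi\le(1-a(v))m+5\varepsilon$ at some point of $[-r',r']$.

Now let $E=E_\infty\cap[-6L,6L]$ and $\chi=\Phi_v^*\vee_Eg$. The function $\vee_Eg$ is within $\varepsilon$ of $\psi$ for $|t|\le6L-r$, and is at most $\varepsilon$ for $|t|>6L+r$. By (5), for large $L\ge r'$,

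$$|\chi-\Phi_v^*\psi|\le2\varepsilon\ \text{ for }|t|\le5L,\qquad\chi\le2\varepsilon\ \text{ for }|t|\ge7L.$$

Finally take $E'=\delta\mathbb Z\cap[-4L,4L]$. The value $\wedge_{E'}\chi(t)$ exceeds the infimum of $\chi$ over $[t-4L,t+4L]$ by at most $\varepsilon$. At $t=0$ it is at least $(1-a(v))m-6\varepsilon$. If $|t|\le3L$, that interval contains $[-r',r']$, so the value is at most $(1-a(v))m+8\varepsilon$. If $|t|>3L$, the interval contains a point of modulus at least $7L$, so the value is at most $3\varepsilon$. This proves (b).

The function $a_0$ is strictly decreasing with values in $(0,1)$. For two disjoint compact intervals in $J$, choose $q$ strictly between their images under $a_0$. As $n\to\infty$, the functions

$$(1-a_0^n)^{\lceil q^{-n}\rceil}\in\mathcal A$$

tend uniformly to $0$ on the left interval and to $1$ on the right one. By (b) the roles can be reversed. Write $F=\bigcup F_i$ and $K=\bigcup K_l$ as finite unions of intervals, and choose $a_{il}\in\mathcal A$ close to $1$ on $F_i$ and to $0$ on $K_l$. Then $a=1-\prod_i(1-\prod_la_{il})$ belongs to $\mathcal A$, and is as close as we wish to $1$ on $F$ and to $0$ on $K$.

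For small $\sigma$ the functions $G_\sigma f$, $v\in J$, form a regular family with suprema close to $1$. Follow $G_\sigma$ by a word satisfying (6) for this family and for $a$. By (4) and equicontinuity, the resulting word and a sufficiently large $R$ form the required test. ∎

**THEOREM 1.** *There is a sequence of tests, with gains $\gamma^{(1)},\gamma^{(2)},\dots$, such that every $G_\delta$ set $\Lambda\subset(0,\infty)$ has the form*

$$\Lambda=\Big\{v>0:\ \sum_i\beta_i\big(1-\gamma^{(i)}(v)\big)=\infty\Big\}$$

*with $\beta_i\in[0,\infty]$. Here $\infty\cdot0=0$.*

*Proof.* Take one test from Lemma 1 for each pair $F,K$ with rational endpoints and each $\varepsilon=1/n$.

Let $\varphi:(0,\infty)\to[0,1]$ be continuous and let $J\subset(0,\infty)$ be compact. For $k=1,\dots,n$ choose a test from our sequence for which $1-\gamma\ge1-1/n$ on $J\cap\{\varphi\ge k/n\}$ and $1-\gamma\le1/n$ on $J\cap\{\varphi\le(k-1)/n\}$. The mean of these $n$ functions $1-\gamma$ is within $2/n$ of $\varphi$ on $J$.

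Write $\Lambda=\bigcap U_n$ with decreasing open sets $U_n$. The sum $\sum1_{U_n}$ is infinite exactly on $\Lambda$. By partitions of unity it equals $\sum_l\varphi_l$ with continuous $\varphi_l:(0,\infty)\to[0,1]$. Replace each $\varphi_l$ by a mean as above which is within $2^{-l}$ of it on $[1/l,l]$. This does not change the set on which the series diverges. Collecting terms gives the $\beta_i$. ∎

We next realize a word $\Phi$ by a finite *network at scale* $s$. Translating a set $E$ does not change the gain, so we assume from now on that all these sets lie in $(0,\infty)$. Let $N$ be the product of their cardinalities, with $N=1$ if there are none.

Each node of the network has a *rule*, which is a function of the input and of earlier nodes. In a *chain*, the rule of the first node copies the input and the rule of every other node copies its predecessor.

- The letter $G_\sigma$ is a chain of $\lceil\sigma^2s^2\rceil$ nodes, whose last node is the output.
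- The letter $\vee_E$ (or $\wedge_E$) is a chain of $\lceil s\max E\rceil$ nodes followed by an output node. The rule of the output node is the maximum (or minimum) of the chain nodes numbered $\lceil se\rceil$, $e\in E$.

The letters are joined in series. Every node lies on a directed path from the input to the final output, and there are at most $N$ such paths, whatever the value of $s$.

Suppose that the nodes are coordinates of a trajectory, that they start at $0$, and that their rules are the corresponding coordinates of $T$. Extend functions of time by $0$ to $t<0$. By (2), the value of a node is the value of its rule convolved with the law of $\tau$. These convolutions define a positively homogeneous, translation invariant operator $\mathcal N_v^s$ on $L^1(\mathbb R)$, which sends the input to the output.

**LEMMA 2.** *The operator $\mathcal N_v^s$ is $N$-Lipschitz in $L^1$. If $d_s$ is the total length of the chains representing Gaussian letters, then*

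$$\big\|\big(\mathcal N^s_vf(\cdot/s)\big)(d_s+s\,\cdot)-\Phi_vf\big\|_1\to0\qquad(s\to\infty) \tag{7}$$

*uniformly for $v$ in compact subsets of $(0,\infty)$.*

*Proof.* Convolution with a probability measure is nonexpansive in $L^1$. A maximum or minimum changes by at most the sum of the changes in its arguments. This gives the first assertion.

Let $s\to\infty$ and $v_s\to v>0$, and let $S_n$ be a sum of $n$ independent copies of $\tau$ at the parameter $v_s$. Then $\tau/s\to0$ and $S_{\lceil se\rceil}/s\to e$ in probability. For $n=\lceil\sigma^2s^2\rceil$, Lyapunov's central limit theorem gives $(S_n-n)/s\to\sigma\sqrt vZ$ in law. Convolutions with weakly convergent probability measures converge strongly as operators on $L^1$. By induction on the letters, both functions in (7), taken at $v_s$, tend to $\Phi_vf$ in $L^1$. Uniformity follows by compactness. ∎

The next lemma describes a coordinate which records the height of a pulse and then releases it as a much longer pulse.

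**LEMMA 3.** *Let $0<\eta\le r\le1$. Suppose that a coordinate $\xi(t)=x_k(t)$ of a trajectory has values in $[0,1]$, that $\alpha=x_k^0\in[0,1]$, and that*

$$(Tx(t))_k=\max\{(1-\eta)\xi(t),\ (1-r)\xi(t)+rg(t)\},\qquad0\le g\le1.$$

*Suppose also that $\int_{t_0}^\infty g$, $\eta t_0$ and $r|h|$ are all at most $\varepsilon\le1$. Then, with $A=\operatorname{pk}_r(g;\alpha)$,*

$$\sup_{t\ge t_0}|\xi(t)-Ae^{-\eta t}|\le54\varepsilon,\qquad\eta\int_0^\infty|\xi(t)-Ae^{-\eta t}|\,dt\le54\varepsilon.$$

*Proof.* The interpolant $y$ of $\xi$ has values in $[0,1]$ and satisfies $y'=\max\{-\eta\xi,\ r(g-\xi)\}$. Since $-\eta\le y'\le rg$, its variation is at most $3$ on each of $[0,t_0]$ and $[t_0,\infty)$. By (1),

$$|\xi-y|\le r|h|,\qquad\int_0^\infty|\xi-y|\le6|h|. \tag{8}$$

Let $z$ solve (3). Since $|y'-r(g-y)^+|\le\eta+r|\xi-y|$, we get $|y(t_0)-z(t_0)|\le7\varepsilon$. Also $|z(t_0)-Ae^{-\eta t_0}|\le2\varepsilon$. Next, $0\le y'+\eta\xi\le g$ gives $\int_{t_0}^\infty|y'+\eta y|\le7\varepsilon$. Thus $e(t)=y(t)-Ae^{-\eta t}$ satisfies

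$$|e(t_0)|+\int_{t_0}^\infty|e'+\eta e|\le16\varepsilon.$$

By variation of constants, the left side bounds both $\sup_{t\ge t_0}|e|$ and $\eta\int_{t_0}^\infty|e|$. It remains to add the errors (8) and, for the integral, the contribution of $[0,t_0]$, which is at most $\eta t_0$. ∎

## 2. THE PARAMETER SETS FOR STRONG CONVERGENCE

**THEOREM 2.** *There is an equivalent strictly convex norm on $\ell_2$ with the following property. For every $G_\delta$ set $\Lambda\subset(0,\infty)$ there is a mapping $T:\ell_2\to\ell_2$, nonexpansive in this norm and with $0$ as its only fixed point, such that*

*(i) if $v\in\Lambda$, every trajectory converges strongly to $0$;*

*(ii) if $v\notin\Lambda$, no trajectory with $x^0\ne0$ converges strongly.*

We first construct the mappings and the norm, and then prove two lemmas about them.

*The mappings.* The coordinates are divided into finite *stages* $j=1,2,\dots$. Assign to each stage a test $(\Phi_j,R_j)$ from Theorem 1, so that each test is used infinitely often. Let $\gamma_j$ be its gain, $N_j$ its bound on the number of paths, and $\Gamma_j=R_jN_j$. If stage $j$ is the $n$-th use of the $i$-th test, put $\bar\kappa_j=2^{-i-1}/(n\sqrt{\Gamma_j})$. Then

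$$\bar\kappa_j\le\tfrac14,\qquad\sum_j\Gamma_j\bar\kappa_j^2\le1, \tag{9}$$

while the sum of $\bar\kappa_j$ over the uses of any one test is infinite. By Theorem 1, for any $G_\delta$ set $\Lambda$ we can therefore choose $\kappa_j\in[0,\bar\kappa_j]$ such that

$$v\in\Lambda\iff\sum_j\kappa_j\big(1-\gamma_j(v)\big)=\infty. \tag{10}$$

The numbers $\kappa_j$ are the only data that depend on $\Lambda$.

Stage $j$ consists, in this order, of the network for $\Phi_j$ at a scale $s_j$, with output node $o_j$, and two more coordinates $b_j,c_j$. The scales are chosen below. They are increasing and satisfy $s_j\ge R_j$. Put $u_0=0$ and

$$u_j(x)=\max\Big\{(1-\kappa_j)x_{c_j}^++\kappa_jx_{b_j}^+,\ \ s_{j+1}^{-1}\max_{k\in\text{stage }j}|x_k|\Big\}.$$

On the network of stage $j$, define $Tx$ by applying the rules to $x^+$, with input $u_{j-1}(x)$. On the other two coordinates put

$$(Tx)_{b_j}=\max\Big\{(1-s_{j+1}^{-1})x_{b_j}^+,\ \ \Big(1-\frac{R_j}{s_j}\Big)x_{b_j}^++\frac{R_j}{s_j}x_{o_j}^+\Big\},$$

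$$(Tx)_{c_j}=\max\Big\{(1-s_{j+1}^{-1})x_{c_j}^+,\ \ (1-s_j^{-1/2})x_{c_j}^++s_j^{-1/2}u_{j-1}(x)\Big\}.$$

Thus $c_j$ records the incoming pulse and $b_j$ records the tested pulse. The second term in $u_j$ is needed only to cover all starting points in (ii). The mapping $T$ is positively homogeneous, has nonnegative values, and preserves order on nonnegative vectors. It also preserves the *cube* $\{x:\sup_k|x_k|\le1\}$.

For $x\ge0$ define $Mx$ by the same formulas, with every minimum replaced by a maximum and $u_j$ replaced by

$$\bar u_j(x)=\max\Big\{x_{c_j},\ \ (1-\bar\kappa_j)x_{c_j}+\bar\kappa_jx_{b_j},\ \ s_{j+1}^{-1}\max_{k\in\text{stage }j}x_k\Big\}.$$

The mapping $M$ is order preserving, sublinear and independent of $\Lambda$. With absolute values taken coordinatewise,

$$|Tx-T\tilde x|\le M|x-\tilde x|. \tag{11}$$

Number the coordinates in their order. Then $(Mx)_k\le d_kx_k+\max_{i<k}x_i$ with $0\le d_k<1$. In particular, $0$ is the only fixed point of $T$. By convexity of the square, $(Mx)_k^2\le d_kx_k^2+(1-d_k)^{-1}\sum_{i<k}x_i^2$. If numbers $\omega_k>0$ decrease so fast that $\sum_{k>i}\omega_k/(1-d_k)\le(1-d_i)\omega_i/2$ for all $i$, it follows that

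$$\sum_k\omega_k(Mx)_k^2\le\sum_k\frac{1+d_k}2\,\omega_kx_k^2. \tag{12}$$

The same argument applies to any finite initial segment of the coordinates, on which $T$ is therefore a strict contraction in a suitable norm. On such a segment, both $M^nx$ and the trajectories of $T$ decay exponentially. The decay is uniform for bounded initial values, for $v$ in compact sets, and in the choice of the $\kappa_j$.

*The Hilbert norm.* For a network node $k$ of stage $j$, let $\pi_k$ be the number of directed paths from $k$ to $o_j$, with $\pi_{o_j}=1$. Define weights, all at most $1$, by

$$w_k=\frac{\pi_k}{N_js_j},\qquad w_{b_j}=\frac1{\Gamma_j},\qquad w_{c_j}=1.$$

Let $H$ be the Hilbert space with norm $\|x\|_H^2=\sum w_kx_k^2$. Write $[x]_j$ for the norm of the part of $x$ in stage $j$, and put $\mathcal E_j(x)=[x]_j^2-x_{c_j}^2$.

At a network node, $(Mx)_k^2$ is at most the sum of the squares of the arguments of its rule. For $k\ne o_j$, the number $\pi_k$ is the sum of the $\pi_i$ over the immediate successors $i$ of $k$ in the network. Also $(Mx)_{b_j}^2\le x_{b_j}^2+(R_j/s_j)x_{o_j}^2$. Summing with the weights gives the first inequality below, and the rule for $c_j$ then gives the second:

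$$\mathcal E_j(Mx)\le\mathcal E_j(x)+\frac{\bar u_{j-1}(x)^2}{s_j},\qquad[Mx]_j\le[x]_j+\frac{2\,\bar u_{j-1}(x)}{\sqrt{s_j}}. \tag{13}$$

*The scales.* Put $\varepsilon_j=2^{-j}/(60\Gamma_j)$ and $t_1=0$. We choose $s_1,t_2,s_2,t_3,\dots$ in this order.

For $j\ge2$, let $m_j(x)$ be the sum of $|x_k|$ over the coordinates preceding $b_{j-1}$. Their rules and weights involve only $s_1,\dots,s_{j-1}$. By exponential decay there is an integer $t_j>t_{j-1}$ such that

$$\sum_{n\ge t_j}m_j(M^nx)\le1\qquad\text{if }x\ge0,\ \|x\|_H\le1, \tag{14}$$

and such that every trajectory from the cube with $1/j\le v\le j$ satisfies

$$m_j(x(t_j))\le\varepsilon_j,\qquad\int_{t_j}^\infty m_j(x(t))\,dt\le\varepsilon_j. \tag{15}$$

Then take $s_j$ so large that the following hold, omitting references to stage $0$:

- $s_j\ge\max\{s_{j-1}+1,\ R_j,\ 1/\bar\kappa_{j-1}\}$, and $s_j\sqrt{w_k}\ge2^j$ for all $k$ in stage $j-1$;
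- $6(t_j+j)s_j^{-1/2}\le\varepsilon_j$, $\ s_j^{-1/4}\le\varepsilon_j$, and $(j+1)R_js_j^{-1/2}\le\varepsilon_{j+1}$;
- the norm in (7), for $\Phi_j$ and $s_j$, is at most $\varepsilon_j$ whenever $1/j\le v\le j$.

**LEMMA 4.** *For all $x\ge0$ in $H$ and all $n\ge0$ we have $\|M^nx\|_H\le17\|x\|_H$.*

*Proof.* Let $\|x\|_H\le1$. Put $x^n=M^nx$, $g_j=\mathcal E_j(x)^{1/2}$ and $U_j=\sup_n\bar u_j(x^n)$, so that $U_0=0$.

The values on stage $j$ depend sublinearly on its initial values and its input sequence. With zero initial values they are at most $U_{j-1}$. With zero input, $\mathcal E_j$ does not increase, by (13). Hence $x^n_k\le U_{j-1}+g_j/\sqrt{w_k}$ for $k\ne c_j$ in stage $j$. Clearly $x^n_{c_j}\le\max\{1,U_{j-1}\}$. It follows that

$$U_j\le\max\{1,U_{j-1}\}+\big(\bar\kappa_j\sqrt{\Gamma_j}+2^{-j}\big)g_j.$$

Since $\sum g_j^2\le1$, (9) and the Cauchy–Schwarz inequality give $U_j\le3$ for all $j$.

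Fix $j\ge2$ and put $z_n=x^n_{c_{j-1}}+\bar\kappa_{j-1}x^n_{b_{j-1}}$. The definitions give

$$z_n\le6,\qquad z_{n+1}\le(1-s_j^{-1})z_n+2m_j(x^n),\qquad\bar u_{j-1}(x^n)\le z_n+m_j(x^n).$$

By (14), $\sum_{n\ge t_j}z_n\le8s_j$. Therefore $\sum_{n\ge0}\bar u_{j-1}(x^n)\le3t_j+8s_j+1\le12s_j$. Now (13) yields $\mathcal E_j(x^n)\le1+36$, and so $[x^n]_j\le7$ for all $n$. This bound also holds for $j=1$.

Given $n$, choose $l$ with $t_l\le n<t_{l+1}$. By (14), the stages $j\le l-2$ together contribute at most $1$ to $\|x^n\|_H$. Stages $l-1$ and $l$ contribute at most $14$. For $j>l$ we have $n<t_j$, so (13) gives

$$[x^n]_j\le[x]_j+6t_js_j^{-1/2}\le[x]_j+2^{-j}.$$

These stages contribute at most $2$, and the lemma follows. ∎

For a trajectory from the cube whose initial point is nonnegative on stage $j$, put

$$B_j=\operatorname{pk}_{R_j/s_j}\big(x_{o_j}(\cdot)^+;x^0_{b_j}\big),\qquad C_j=\operatorname{pk}_{s_j^{-1/2}}\big(u_{j-1}(x(\cdot));x^0_{c_j}\big),$$

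and $A_j=(1-\kappa_j)C_j+\kappa_jB_j$. These numbers lie in $[0,1]$.

**LEMMA 5.** *Let $j\ge2$ and $1/j\le v\le j$. Suppose that $x^0$ lies in the cube, is nonnegative on stage $j-1$, and vanishes on stage $j$. Then the coordinates $b_{j-1},c_{j-1}$ of $x(t_j)$ are within $2^{-j}$ of $B_{j-1},C_{j-1}$ respectively, and*

$$|C_j-A_{j-1}|\le2^{-j},\qquad|B_j-\gamma_j(v)A_{j-1}|\le2^{-j}.$$

*Consequently*

$$\big|A_j-\big(1-\kappa_j(1-\gamma_j(v))\big)A_{j-1}\big|\le2^{-j}. \tag{16}$$

*Proof.* Write $s=s_j$, $\varepsilon=\varepsilon_j$, $A=A_{j-1}$ and $u(t)=u_{j-1}(x(t))$. The inputs of $b_{j-1}$ and $c_{j-1}$ are at most $m_j(x(t))$, and $|h|\le j$. By (15) and the choice of the scales, Lemma 3 applies to both coordinates with $\eta=1/s$ and $t_0=t_j$. Since $t_j/s\le\varepsilon$, this gives the first assertion.

The second term in the definition of $u_{j-1}$ is at most $1/s$. By Lemma 3 and (15), its integral is at most $3$. As $3/s\le\varepsilon$, we obtain

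$$\sup_{t\ge t_j}|u(t)-Ae^{-t/s}|\le55\varepsilon,\qquad\|u(s\,\cdot)-Af\|_1\le55\varepsilon. \tag{17}$$

We have $x_{o_j}(\cdot)=\mathcal N_v^su$. The second estimate in (17), Lemma 2 and (4) give

$$|B_j-\gamma_j(v)A|\le R_j(55N_j\varepsilon+\varepsilon)\le2^{-j}.$$

The solution of (3) which defines $C_j$ is at most $t_js^{-1/2}\le\varepsilon$ at time $t_j$. So $C_j\le A+55\varepsilon$ by the first estimate in (17). On $[t_j,t_j+s^{3/4}]$ we have $u\ge A-57\varepsilon$. Hence (4) gives $C_j\ge A-57\varepsilon-\exp(-s^{1/4})\ge A-58\varepsilon$. ∎

*Proof of Theorem 2.* Choose $\omega_k\le w_k$ as in (12) and set

$$\|x\|^2=\sup_{n\ge0}\big\|M^n|x|\big\|_H^2+\sum_k\omega_kx_k^2.$$

Since $M$ is order preserving and sublinear, this is a norm which is monotone in $|x|$. The last sum makes it strictly convex. By Lemma 4, $\|x\|_H\le\|x\|\le18\|x\|_H$. The norm does not depend on $\Lambda$, and $H$ is isometric to $\ell_2$. By (11) and (12), $T$ is a nonexpansive mapping of $(H,\|\cdot\|)$ into itself.

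Fix $v$. The norm is nonincreasing along trajectories, so we may put $\ell(x^0)=\lim_{t\to\infty}\|x(t)\|$. The function $\ell$ is $1$-Lipschitz, positively homogeneous, constant along trajectories, and order preserving on nonnegative vectors. Every coordinate of a trajectory tends to $0$. So the trajectory converges strongly if and only if $\ell(x^0)=0$.

(i) Let $v\in\Lambda$. By continuity and homogeneity it suffices to consider a finitely supported $x^0$ in the cube. Lemma 5 then applies for all large $j$. By (10) and (16), $A_j\to0$, and hence $B_j\to0$ and $C_j\to0$. By (15) and the first assertion of Lemma 5, the part of $x(t_j)$ in the stages before $j$ tends to $0$ in $H$.

In the cube, (11) and (13) give $[Tx]_l\le[x]_l+2s_l^{-1/2}$. For large $j$ the stages $l\ge j$ start at $0$. By induction on the steps, or by Gronwall's inequality in (2) if $v=1$,

$$[x(t_j)]_l\le2(t_j+|h|)s_l^{-1/2}\le2^{-l}\qquad(l\ge j).$$

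Thus $x(t_j)\to0$, and $\ell(x^0)=0$.

(ii) Let $v\notin\Lambda$, and let $e_j$ be the coordinate vector at $c_j$. For the trajectory from $e_j$ we have $C_j=1$ and $B_j=0$, so $A_j\ge3/4$. If $j$ is large, (10) and (16) give

$$A_l\ge\tfrac34-\sum_{i>j}\big(\kappa_i(1-\gamma_i(v))+2^{-i}\big)\ge\tfrac12\qquad(l\ge j).$$

By Lemma 5, $\liminf_lx_{c_l}(t_{l+1})\ge1/2$. Hence $\ell(e_j)>0$ for large $j$. For any $j$, the trajectory from $e_j$ is nonnegative and at some time dominates a positive multiple of $e_{j+1}$. So $\ell(e_j)>0$ for all $j$.

Now let $x^0\ne0$ be arbitrary, and let its first nonzero coordinate $k$ lie in stage $j$. The earlier coordinates remain zero. If $x_k^0>0$, then $x_k(t)\ge p(t)x^0_k$ by (2). If $x_k^0<0$, then $x_k(t)=p(t)x_k^0$, because the rule of $k$ uses only the positive part of $x_k$. In both cases

$$(Tx(t))_{c_{j+1}}\ge\alpha\,p(t),\qquad\text{where }\alpha=s_{j+1}^{-3/2}|x_k^0|>0.$$

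Since $T$ has nonnegative values, (2) gives, for $t\ge1$,

$$x(t)-p(t)x^0\ge\alpha\,\frac{t-1}v\,p(t)\,e_{j+1}.$$

Therefore

$$\ell(x^0)=\ell(x(t))\ge p(t)\Big(\alpha\,\frac{t-1}v\,\ell(e_{j+1})-\|x^0\|\Big).$$

The right side is positive for large $t$, and the theorem is proved. ∎

*Remark 1.* The mapping $T$ preserves the closed unit ball, so the examples also exist on a bounded convex set. Assertion (i) persists under the summable errors allowed in [7]. Indeed, if $\|z_{n+1}-P_vz_n\|\le\delta_n$ with $\sum\delta_n<\infty$, then $\|z_n-P_v^{n-m}z_m\|\le\sum_{k\ge m}\delta_k$ for $n\ge m$. We do not claim that the norm in Theorem 2 is uniformly convex.

**COROLLARY 1.** *A set $\Lambda\subset(0,\infty)$ equals $\Lambda(T)$ for some nonexpansive self-mapping $T$ of a nonempty closed convex subset of a separable Banach space if and only if $\Lambda$ is a $G_\delta$ set.*

*Proof.* Sufficiency follows from Theorem 2. For necessity we may assume that the fixed point set $F$ of $T$ is nonempty, since otherwise $\Lambda(T)=\emptyset$. Let $v\ne1$. Distances to fixed points do not increase under $P_v$. So, by completeness, an orbit converges to a point of $F$ exactly when its distance from $F$ has infimum $0$. By nonexpansiveness it is enough to check this for starting points in a dense sequence $(z_i)$. Hence

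$$\Lambda(T)\setminus\{1\}=\bigcap_{i,m}\ \bigcup_n\ \{v\ne1:\operatorname{dist}(P_v^nz_i,F)<1/m\}.$$

The mapping $(v,x)\mapsto P_vx$ is continuous for $v\ne1$, so the sets in braces are open. Adding one point to a $G_\delta$ set gives a $G_\delta$ set. ∎

In a separable Banach space, then, the algorithm can converge from every starting point exactly for the irrational parameters, but never exactly for the rational ones. The choice $\Lambda=\{1\}$ gives a strongly convergent flow for which every iteration $P_v$ fails. The choice $\Lambda=(0,\infty)\setminus\{1\}$ gives the reverse. Without separability no restriction remains.

**COROLLARY 2.** *Every subset of $(0,\infty)$ equals $\Lambda(T)$ for some nonexpansive mapping $T$ of a Banach space isomorphic to a (possibly nonseparable) Hilbert space.*

*Proof.* We may assume that the given set $\Lambda$ is a proper subset. For each $\mu\notin\Lambda$ take a mapping $T_\mu$ from Theorem 2 with $\Lambda(T_\mu)=(0,\infty)\setminus\{\mu\}$. Let $T$ act coordinatewise on the $\ell_2$-sum of the corresponding spaces. Vectors with finitely many nonzero components are dense, so $\Lambda(T)=\bigcap_\mu\Lambda(T_\mu)=\Lambda$. ∎

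Finally we show that the change of norm in Theorem 2 cannot be avoided.

**THEOREM 3.** *If $T$ is a nonexpansive self-mapping of a nonempty closed convex subset of a Hilbert space, then $\Lambda(T)$ is either empty or $(0,\infty)$.*

*Proof.* Suppose that $\tilde v\in\Lambda(T)$, so that $T$ has a fixed point, and let $v>0$. Consider trajectories $x,\tilde x$ with parameters $v,\tilde v$ and interpolants $y,\tilde y$. Put $a=x-Tx$ and $\tilde a=\tilde x-T\tilde x$. Nonexpansiveness gives $2\langle a-\tilde a,x-\tilde x\rangle\ge\|a-\tilde a\|^2$. By (1),

$$\frac12\frac d{dt}\|y-\tilde y\|^2\le(\theta-\tfrac12)\|a\|^2+(\tilde\theta-\tfrac12)\|\tilde a\|^2+(1-\theta-\tilde\theta)\langle a,\tilde a\rangle. \tag{18}$$

On each step of $x$, the vector $a$ is constant and $\theta-\frac12$ has mean value $-v/2$. For $v=1$ we have $\theta-\frac12=-v/2$ identically. Taking for $\tilde x$ a fixed point, we obtain $\int_0^\infty\|a\|^2<\infty$.

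Now start $\tilde x$ at a time $t_0$ from the point $y(t_0)$. Integrate (18) up to the end $t$ of a step of $\tilde x$, or up to any $t$ if $\tilde v=1$. The middle term contributes $-\frac{\tilde v}2\int\|\tilde a\|^2$. Applying Young's inequality to the last term, we get

$$\|y(t)-\tilde y(t)\|^2\le C\int_{t_0}^\infty\|a\|^2,$$

where $C$ depends only on $v$ and $\tilde v$. By hypothesis $\tilde y$ converges. Since $y'=-a$ is square integrable, the oscillation of $y$ over a step of $\tilde x$ tends to $0$. As $t_0$ is arbitrary, $y(t)$ is Cauchy as $t\to\infty$. Hence $x(t)$ converges, and its limit is a fixed point because $\int_0^\infty\|a\|^2<\infty$. Thus $v\in\Lambda(T)$. ∎
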